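# A Conservation Law for Probing and the Speed Limit of Model-Free Optimal Voltage Control on Linear Dynamic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free voltage controllers learn the sensitivities of a grid by probing it. We determine how fast this can be done when the grid is a stable linear system of unknown order whose transients decay with time constant $\tau$. The main tool is a conservation law: whatever the probing signals, observing one voltage for a time $T$ multiplies the volume of the uncertainty ellipsoid of its steady-state gains by exactly $e^{-T/\tau}$. Two limits follow. i) Consider a strongly convex cost and a nondegenerate optimum with a binding voltage limit and $d$ free directions. Every controller, even a randomized one with exact measurements, needs worst-case time $(1-o(1))(d+1)\tau\ln(1/\epsilon)$ to reach accuracy $\epsilon$. A centralized model-free controller attains this time when the binding capacity constraints are affine. ii) Under a Gauss–Markov drift of rate $\gamma$, the mean-square error in tracking $N$ sensitivities is at least a fraction $\gamma N\tau/(2+\gamma N\tau)$ of their variance. This is tight up to an absolute constant when the law of the drifting plant is known, unit probes are admissible, and the sampling period is at most $\tau$.

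## I. Introduction

A distribution feeder may host many inverters whose set points must keep voltages within limits at least cost, often without a reliable network model. Chen, Poveda and Li [1] addressed this task by combining projected primal-dual dynamics with extremum seeking (ES). Each device adds its own sinusoid to its injection and recovers its voltage sensitivities by demodulation. Their analysis treats the grid as a static affine map.

On a static map, multiplying all gains and frequencies by a constant only rescales time. Any number of devices can then be optimized arbitrarily fast. Real loads and inverters have dynamics, however, and these are no better known than the network. This raises a basic question: how quickly can a model-free controller find and follow the optimum, and does simultaneous probing help?

Earlier work on dynamic plants gives sufficient conditions. ES converges when it is slow relative to the plant [2], and it can converge exponentially without bias [3]. When the sensitivities are known, the required timescale separation can be quantified [4], [5] and sometimes removed [6]. He et al. [7] observe that for ES schemes, including the projected primal-dual one, the dependence of convergence on dimension and plant stability is unclear. They prove upper bounds for a particular model-free controller, and [8] does so for direct search. Lower bounds for zeroth-order optimization [9], [10] count queries to a static oracle, so they give no limit in physical time when sampling is fast.

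**Contributions.** We answer the question for linear grids of unknown order with time constant $\tau$.

1. (*Conservation Law*). Every input signal shrinks the uncertainty in the steady-state gains of a monitored voltage by the same volume factor $e^{-T/\tau}$. Probing design only selects the directions in which it shrinks (Theorem 1).
2. (*Speed Limit*). Near a regular optimum (Definition 1) with $d$ free directions, the worst-case settling time is at least $(1-o(1))(d+1)\tau\ln(1/\epsilon)$. This covers all sampled controllers, including randomized ones, and deterministic continuous-time controllers such as that of [1] (Theorem 2).
3. (*Attainability*). If the binding capacity constraints are affine, a centralized model-free controller attains the limit while respecting the capacity constraints at all times (Theorem 3). Known sensitivities would remove the factor $d+1$.
4. (*Tracking Limit*). Under Gauss–Markov drift, there is an explicit error floor for tracking the sensitivities and, for small fluctuations, the optimum. The floor for the sensitivities is tight up to an absolute constant under the conditions of Theorem 4.

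The closest earlier work is in system identification. References [11], [12] bound the time needed to identify a whole impulse response, and [13] finds the shortest experiment for a system of bounded order. An optimizer needs only a few steady-state quantities, so those results leave open whether it can be much faster. A water-bed identity is known for the noise-induced variance of parametric models, integrated over frequency [14]. Our identity concerns finite noise-free records and the steady-state gain alone.

Several ingredients are borrowed. The use of an all-pass factor is in the spirit of Bode-type arguments [15]. The reduction from adaptive to fixed experiments is standard in information-based complexity [16], and the determinant recursion for tracking follows proofs of the data-rate theorem [17]. The upper bounds use internal model control [18] and exponentially weighted least-mean-squares adaptation [19].

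Section II formulates the problem. Section III presents the conservation law and the algorithm, and Section IV gives the performance limits. Section V works out an example, Section VI concludes, and the proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathbb B$ is the closed unit ball, and $\mathbf e_i$ is the $i$-th unit vector. $[x;y]$ stacks two vectors, and a subscript $S$ selects the rows in $S$.

## II. Problem Formulation and Preliminaries

### A. Optimal Voltage Control on a Dynamic Grid

Time is counted in sampling periods, whose physical length is arbitrary. Let $x(t)\in\mathbb R^N$ be the commanded injections and $v(t)\in\mathbb R^M$ the monitored voltages, both relative to an equilibrium that holds for $t<0$. A step disturbance arrives at $t=0$, and

$$v(t)=\sum_{k=0}^{t}H_k\,u(t-k),\qquad u(t):=[1;x(t)],\qquad H_k=[b_k,\,A_k].\tag{1}$$

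Fix $\tau>0$ and put $\rho:=e^{-1/\tau}$. For a sequence $h=(h_k)_{k\ge0}$ of vectors or matrices, define

$$\|h\|_\tau^2:=\frac1{1-\rho^2}\sum_{k\ge0}\rho^{-2k}\|h_k\|^2,\qquad g(h):=\sum_{k\ge0}h_k .$$

The Cauchy–Schwarz inequality gives

$$\sum_{k\ge \ell}\|h_k\|\le\rho^{\ell}\|h\|_\tau\qquad(\ell\ge0).\tag{2}$$

A *plant* is a sequence $H$ with $\|H\|_\tau<\infty$. This includes static grids and all finite-dimensional systems whose modes decay faster than $e^{-t/\tau}$. The steady-state gain is $\Gamma=[b,A]:=g(H)$. As in [1], the optimal voltage control (OVC) problem is

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{s.t.}\qquad \underline v\le b+Ax\le\bar v .\tag{3}$$

Its solution is denoted by $x^*(\Gamma)$, or simply $x^*$.

**Assumption 1.** The cost $c$ is $C^2$ and strongly convex on $\mathbb R^N$. The capacity set $\mathcal X$ is compact, has nonempty interior, and is given by finitely many convex $C^2$ inequalities. The data $c$, $\mathcal X$, $\underline v<\bar v$ and $\tau$ are known.

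**Definition 1.** A plant is *regular* if (3) is feasible and, at its solution, the binding constraints have linearly independent gradients and positive multipliers, and include a voltage limit. Its number of *free directions* is $d:=N-(\text{number of binding constraints})$.

An *estimate at time $t$* is a measurable function of $v(0),\dots,v(t-1)$ and an independent random seed. A *controller* chooses each $x(t)\in\mathcal X$ as such a function. It may be centralized and has unlimited memory and computing power. As in [1], the capacity constraints are hard, while the voltage limits are imposed only in steady state.

For a regular plant $H^\circ$ with gain $\Gamma^\circ$, let $\mathcal B_\delta:=\{H:\|H-H^\circ\|_\tau\le\delta\}$. The *optimal settling time* $T^*(\epsilon)$ is the least $T$ for which some controller achieves, on every $H\in\mathcal B_\delta$,

$$\Pr\big(\|x(t)-x^*\|\le\epsilon\ \text{ for all }t\ge T\big)\ge\tfrac12 .$$

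**Remark 1.** (*Physical Origin of the Uncertainty.*) Consider a linearized feeder with unit reactances, in which a trunk feeds one monitored hub and $N$ laterals. Lateral $i$ ends at a var source $x_i$ and a voltage-dependent load with transfer function $Y_i$. The hub has a load $Y_0$ and a disturbance $w$. The lateral flows and hub voltage satisfy

$$\varphi_i=x_i-Y_i(v+\varphi_i),\qquad v=w+\textstyle\sum_i\varphi_i-Y_0v .$$

Choosing $Y_i=\Lambda_i^{-1}-1$ and $Y_0=\sum_i(\Lambda_i-1)$ gives $v=w+\sum_i\Lambda_ix_i$. Thus every sufficiently small perturbation of the static responses $\Lambda_i=1$ is produced by stable, though not necessarily passive, load dynamics.

### B. Preliminaries on All-Pass Factorization

For sequences with values in $\mathbb R^n$, the map

$$h\mapsto f(\zeta):=(1-\rho^2)^{-1/2}\sum_{k\ge0}\rho^{-k}h_k\zeta^k\tag{4}$$

is an isometry onto the Hardy space of power series with square-summable coefficients. The steady-state gain becomes the operator $Gf:=\sqrt{1-\rho^2}\,f(\rho)$, and $GG^*=I$.

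Let $B$ be multiplication by the all-pass function $(\rho-\zeta)/(1-\rho\zeta)$. It is an isometry whose range consists exactly of the functions vanishing at $\rho$ [20, Ch. 17]. Hence

$$I-G^*G=BB^*,\tag{5}$$

since both sides are the orthogonal projection onto $\ker G$.

## III. Conservation Law and Algorithm Design

### A. Conservation Law for Probing

Let $U(0),\dots,U(T-1)\in\mathbb R^{p\times n}$ be arbitrary, and let $\Phi$ map $h$ to the record

$$y(t)=\sum_{k=0}^tU(t-k)h_k,\qquad 0\le t<T.\tag{6}$$

One monitored voltage corresponds to $p=1$ and $U(t)=u(t)^\top$. The steady-state errors that the experiment cannot detect form the set

$$\mathcal E:=\{g(h):\ \|h\|_\tau\le1,\ \Phi h=0\}.$$

Before any measurement, $\mathcal E=\mathbb B$.

**Theorem 1.** (*Conservation Law.*) Let $r=\operatorname{rank}\Phi$. Then $\mathcal E=\Sigma^{1/2}\mathbb B$ for a matrix $0\prec\Sigma\preceq I$, and

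$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathbb B}=\sqrt{\det\Sigma}=e^{-r/\tau}.\tag{7}$$

Here $r\le pT$, with equality if $U(0)$ has full row rank. In particular, for one monitored voltage of (1), the ratio is $e^{-T/\tau}$ for every input signal.

Call $h$ a *standard random response* with time constant $\tau$ if $h_k=\sqrt{1-\rho^2}\,\rho^k\xi_k$ with independent $\xi_k\sim\mathcal N(0,I_n)$. Then $g(h)\sim\mathcal N(0,I_n)$.

**Corollary 1.** (*Information Form.*) Let $h$ be a standard random response. Let each $U(t)$ be a measurable function of $y(0),\dots,y(t-1)$ and an independent seed. Given the seed and the record, $g(h)$ is Gaussian, and its covariance is the matrix $\Sigma$ of Theorem 1 for the realized $U$. If $p=1$ and $U(0)\ne0$ almost surely, the mutual information between $g(h)$ and these data is exactly $T/\tau$ nats.

Both results are proved in Appendix A.

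**Remark 2.** The ratio $T/\tau$ does not depend on the sampling period. Neither faster sampling, larger probes nor additional frequencies change it. Since $n$ gains share one volume, some semi-axis of $\mathcal E$ is at least $e^{-T/(n\tau)}$ when $p=1$.

### B. Time-Optimal Voltage Control Algorithm

Theorem 1 suggests spending measurement time only on what determines $x^*$. When the binding constraints are affine, they define a $d$-dimensional affine space on which $x^*$ minimizes $c$. It therefore suffices to locate $d+1$ points of that space accurately.

Fix a ball $x^c+r_0\mathbb B\subset\mathcal X$ with $r_0>0$. For a target accuracy $\epsilon\le e^{-8}$, set

$$L=\ln\frac1\epsilon,\qquad \eta=L^{-1/3},\qquad \ell=\lceil\tau L^{2/3}\rceil,\qquad K=\ell+\Big\lceil\frac{\tau L}{1-\eta}\Big\rceil .$$

**Algorithm 1** (Model-Free OVC by Regulated Tests).

1. *Coarse identification.* For $0\le t<3\ell(N+1)$, apply $x^c$, except at the times $t_i=3\ell i$, $1\le i\le N$, when $x^c+r_0\mathbf e_i$ is applied. Set
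$$\hat A_k\mathbf e_i=\frac{v(t_i+k)-v(t_i-1)}{r_0}\quad(0\le k<\ell),\qquad \hat A_k=0\quad(k\ge\ell).$$
Put $\hat A=\sum_k\hat A_k$ and $\hat b=v(t_1-1)-\hat Ax^c$.

2. *Selection of directions.* Solve (3) with $[\hat b,\hat A]$ to obtain $\hat x$. Let $S$ be the buses with a binding limit and $w$ the vector of those limits. Let $\mathcal F$ be the subspace orthogonal to the gradients of the binding capacity constraints. Let $R$ be the minimum-norm right inverse of $\hat A_S|_{\mathcal F}$. Take an orthonormal basis $z_1,\dots,z_{\hat d}$ of $\mathcal F\cap\ker\hat A_S$, and put $z_0=0$.

3. *Regulated tests.* For $i=0,\dots,\hat d$ in turn, restart a local clock and apply $x(t)=\hat x+z_i/L+R\chi(t)$ for $0\le t\le K$. Here $\chi(t)=0$ for $t\le\ell$, and
$$\chi(t+1)=w-v_S(t)+\sum_{k<\ell}(\hat A_k)_SR\,\chi(t-k),\qquad \ell\le t<K.\tag{8}$$
Record $q_i=x(K)$.

4. *Final set point.* Minimize $c$ over the affine hull of $q_0,\dots,q_{\hat d}$ and hold the result.

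Every command is projected onto $\mathcal X$ before it is applied. If a step is undefined, the controller holds $x^c$. The algorithm does not use $H^\circ$, $\delta$ or $d$.

## IV. Performance Analysis

Assumption 1 is in force throughout this section, and $H^\circ$ is regular with $d$ free directions. The constants $\kappa,\delta_0>0$ come from Lemma 1 in Appendix B. They depend only on problem (3) at $\Gamma^\circ$, and not on $\tau$ or the sampling period.

### A. Optimal Settling Time

**Theorem 2.** (*Speed Limit.*) Let $0<\delta\le\delta_0$, $T>0$ and $s=T/((d+1)\tau)$. Consider any controller and any estimate $\hat x$ at time $T$, for example $\hat x=x(T)$. Both may use $H^\circ$ and $\delta$.

1. If they are deterministic, some $H\in\mathcal B_\delta$ gives $\|\hat x-x^*\|\ge\kappa\delta e^{-s}$.
2. If they are randomized, some $H\in\mathcal B_\delta$ gives
$$\Pr\Big(\|\hat x-x^*\|\le\frac{\kappa\delta\,e^{-s}}{24\sqrt{1+s}}\Big)<\frac12 .$$
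3. Part 1 also holds in continuous time, for deterministic causal controllers with unique closed-loop trajectories. There, $\mathcal B_\delta$ consists of the nominal plant plus convolution kernels $\tilde H$ with $\frac\tau2\int_0^\infty e^{2t/\tau}\|\tilde H(t)\|^2dt\le\delta^2$.

**Theorem 3.** (*Attainability.*) Suppose that the capacity constraints binding at $x^*(\Gamma^\circ)$ are affine, and let $0<\delta\le\delta_0$. There are $C,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and $H\in\mathcal B_\delta$, Algorithm 1 keeps $x(t)\in\mathcal X$ at all times and achieves

$$\|x(t)-x^*\|\le\epsilon\qquad\text{for all }t\ge(d+1)\tau L+CL^{2/3}.$$

This remains true under arbitrary measurement errors of norm at most $\epsilon/L^2$.

The proofs are in Appendices C and D. By Theorem 2, accuracy $\epsilon$ requires $s\ge L-\frac12\ln(1+L)-O(1)$. The two bounds therefore meet.

**Corollary 2.** (*Exact Settling Time.*) Under the conditions of Theorem 3,

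$$\lim_{\epsilon\to0}\frac{T^*(\epsilon)}{\ln(1/\epsilon)}=(d+1)\,\tau .$$

**Remark 3.** These results have the following consequences.

- If $A$ is known, holding $x^c$ for $\tau L+O(1)$ samples reveals $b$ to the required accuracy by (2). Model-free operation thus costs a factor $d+1$.
- With one binding voltage limit and no saturated device, $d+1=N$. Simultaneous probing then cannot improve on sequential tests to leading order.
- $H^\circ$ may be static and $\delta$ arbitrarily small. The unlimited speed available on the model of [1] does not survive small unmodeled dynamics.
- The lower bound holds for any class containing $\mathcal B_\delta$, including classes of nonlinear plants. It need not hold under stronger prior information, such as a bound on the order.

### B. Tracking Under Continuous Change

Now let the response to a command depend on when the command is issued:

$$v(t)=\sum_{k=0}^tH_k(t-k)\,u(t-k),\qquad H_k(t)=H_k^\circ+\sigma\sqrt{1-\rho^2}\,\rho^k\,\Xi_k(t).\tag{9}$$

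All entries of all the $\Xi_k$ are independent stationary Gaussian sequences of unit variance. Each obeys $\xi(t+1)=\sqrt{1-\gamma}\,\xi(t)+\sqrt\gamma\,\xi'(t+1)$, where $\xi'$ is standard white noise and $0<\gamma<1$.

Let $\Gamma(t)=\sum_kH_k(t)$, whose entries have variance $\sigma^2>0$. Let $a(t)\in\mathbb R^N$ be the sensitivity vector of one monitored voltage in $\Gamma(t)$. This is the quantity estimated by the demodulators of [1]. The controller may know the law of (9). Write $\psi(z):=z/(2+z)$.

**Theorem 4.** (*Tracking Limit.*) The following hold for the plant (9).

1. Every controller and every estimate $\hat a(t)$ satisfy, at every time $t$,
$$\mathbb E\|\hat a(t)-a(t)\|^2\ge\sigma^2N\,\psi(\gamma N\tau).$$
2. If $\tau\ge1$ and $[-1,1]^N\subset\mathcal X$, there are a controller and estimates such that, for an absolute constant $C_0$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\hat a(t)-a(t)\|^2\le C_0\,\sigma^2N\,\psi(\gamma N\tau).$$
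3. Suppose $4\sigma^2M(N+1)\le\delta_0^2$. For every controller, time $t$ and estimate $\hat x(t)$, with probability at least $1/2$ the optimum $x^*(\Gamma(t))$ exists and
$$\|\hat x(t)-x^*(\Gamma(t))\|^2\ge\frac{\kappa^2\sigma^2}{49}\,(d+1)\,\psi\big(\gamma(d+1)\tau\big).$$

The proof is in Appendix E.

**Remark 4.** This floor is present without measurement noise. When $N\tau$ greatly exceeds the drift time $1/\gamma$, no probing scheme removes more than a small fraction of the prior variance of the sensitivities.

## V. Numerical Example

The bound can be evaluated in closed form. Take $c(x)=\frac12\|x\|^2$, one voltage limit $a^\top x\ge1$ with known offset, and capacity constraints that do not bind. Then $x^*=a/\|a\|^2$. Let the nominal sensitivity satisfy $\|a^\circ\|=1$, and let the uncertainty in the response to $x$ have size $\delta<1$.

Run a deterministic controller on the nominal plant and apply Theorem 1 with $U(t)=x(t)^\top$. This gives two plants that produce the same record, with gains $a^\pm=a^\circ\pm\theta$ and $\delta e^{-T/(N\tau)}\le\|\theta\|\le\delta$. Their optima are at distance $2\|\theta\|/(\|a^+\|\|a^-\|)$, and $\|a^+\|\|a^-\|\le1+\delta^2$. On one of them,

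$$\|\hat x-x^*\|\ge\frac{\delta}{1+\delta^2}\,e^{-T/(N\tau)}.$$

For $N=1000$, $\tau=5$ s and $\delta=0.1$, guaranteeing an error of $0.01$ requires $T\ge5000\ln(10/1.01)$ s. This is more than three hours, at any sampling rate.

## VI. Conclusion

For linear grids of unknown order, a monitored voltage reveals its steady-state gains at a rate that no probing signal can change. This fixes the optimal settling time at $(d+1)\tau\ln(1/\epsilon)$, to leading order, near regular optima whose binding capacity constraints are affine. It also gives an error floor under Gauss–Markov drift. We have not shown that the settling bound is attained with binding apparent-power limits, by a decentralized controller, or under nonlinear power flow. The tracking bound is matched for the sensitivities only.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

Use the coordinates (4), and multiply $y(t)$ by $(1-\rho^2)^{-1/2}\rho^{-t}$. This changes neither the kernel nor the rank of $\Phi$, and gives

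$$\Phi f=\hat Uf \bmod\zeta^T,\qquad \hat U(\zeta):=\sum_{t<T}\rho^{-t}U(t)\zeta^t .$$

Regard $\Phi$ as a map onto its range $\mathcal Y$, which has dimension $r$. The orthogonal projection onto $\ker\Phi$ is $\Pi=I-\Phi^*(\Phi\Phi^*)^{-1}\Phi$. The set $\mathcal E$ is the image of the unit ball under $G\Pi$. Hence $\mathcal E=\Sigma^{1/2}\mathbb B$ with

$$\Sigma=G\Pi G^*=I-G\Phi^*(\Phi\Phi^*)^{-1}\Phi G^*.\tag{10}$$

The identity $\det(I-XY)=\det(I-YX)$ and (5) give

$$\det\Sigma=\frac{\det\big(\Phi(I-G^*G)\Phi^*\big)}{\det(\Phi\Phi^*)}=\frac{\det(\Phi BB^*\Phi^*)}{\det(\Phi\Phi^*)} .$$

A scalar function commutes with $\hat U$. Thus $\Phi B=\bar B\Phi$, where $\bar B$ is multiplication by $(\rho-\zeta)/(1-\rho\zeta)$ modulo $\zeta^T$. In particular, $\bar B$ maps $\mathcal Y$ into itself. Since $\bar B-\rho I$ is nilpotent, $\det(\bar B|_{\mathcal Y})=\rho^r$. Therefore $\det\Sigma=\rho^{2r}$, which is (7). The rank statement follows from the block triangular form of (6).

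For Corollary 1, the coefficients of $f$ are the $\xi_k$, and only $\xi_0,\dots,\xi_{T-1}$ enter the record. Given the seed and the earlier measurements, $y(t)$ is a fixed linear function of these variables. By induction on $t$, the conditional law of $(\xi_0,\dots,\xi_{T-1},g(h))$ is the Gaussian law obtained by treating the realized $U$ as fixed. The Gaussian conditioning formula gives the covariance (10). When $r=T$, the entropy of $g(h)$ decreases by $-\frac12\ln\det\Sigma=T/\tau$. ∎

### B. Two Lemmas on the Optimal Solution

Let $J$ be the Jacobian of the binding constraints at $x^*(\Gamma^\circ)$, and let the columns of $Z\in\mathbb R^{N\times d}$ be an orthonormal basis of $\ker J$. Fix a bus $j$ with a binding limit. Put $n=d+1$ and $Q=\operatorname{diag}(1,Z)$. Define the linear isometry

$$E(\theta):=\mathbf e_j(Q\theta)^\top\in\mathbb R^{M\times(N+1)},\qquad\theta\in\mathbb R^n.$$

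**Lemma 1.** There are $\kappa,\delta_0>0$ with the following properties. On the ball $\|\Gamma-\Gamma^\circ\|\le2\delta_0$, problem (3) is regular with the same binding constraints, and $x^*$ is $C^1$. If $\Gamma,\Gamma'$ lie in this ball and $\Gamma-\Gamma'=E(\theta)$, then $\|x^*(\Gamma)-x^*(\Gamma')\|\ge\kappa\|\theta\|$.

*Proof.* The Hessian $W$ of the Lagrangian is positive definite and $J$ has full row rank. The implicit function theorem therefore applies to the KKT equations of the binding constraints. The multipliers stay positive and the other constraints stay slack, so by convexity the resulting point is the optimum.

Write $\theta=[\theta_0;\theta_1]$. Adding $E(\theta)$ changes the steady-state voltage at bus $j$ by $\theta_0+\theta_1^\top Z^\top x$. Differentiating the KKT equations at $\Gamma^\circ$ in this direction gives

$$W\dot x+J^\top\dot\lambda+\lambda_jZ\theta_1=0,\qquad \mathbf e_j^\top A\dot x+\theta_0+\theta_1^\top Z^\top x^*=0,$$

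where $\lambda_j\ne0$ is the signed multiplier of bus $j$. Suppose $\dot x=0$. Multiplying the first equation by $Z^\top$ gives $\theta_1=0$, and the second then gives $\theta_0=0$. Hence $\theta\mapsto\dot x$ is injective.

Let $2\kappa$ be its smallest singular value. Choose $\delta_0$ so that this derivative changes by at most $\kappa$ on the ball, and integrate along the segment from $\Gamma'$ to $\Gamma$. ∎

**Lemma 2.** Suppose that, given the data, $\Gamma=\Gamma_0+E(\theta)$, where $\Gamma_0$ is known and $\theta$ is Gaussian with covariance determinant at least $\pi_0^{\,n}$ for a constant $\pi_0>0$. Then every function $\hat x$ of the data satisfies

$$\Pr\big(\|\Gamma-\Gamma^\circ\|\le\delta_0,\ \|\hat x-x^*(\Gamma)\|\le\epsilon\big)\le\Big(\frac{\sqrt e\,\epsilon}{\kappa\sqrt{n\pi_0}}\Big)^n.$$

*Proof.* Given the data, Lemma 1 shows that the values of $\theta$ in this event form a set of diameter at most $2\epsilon/\kappa$. By the isodiametric inequality, its volume is at most $(\epsilon/\kappa)^n\operatorname{vol}\mathbb B\le(\epsilon/\kappa)^n(2\pi e/n)^{n/2}$. The conditional density of $\theta$ is at most $(2\pi\pi_0)^{-n/2}$. Multiplying the two bounds proves the claim. ∎

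### C. Proof of Theorem 2

Consider the plants $H_k=H_k^\circ+E(h_k)$, for which $\|H-H^\circ\|_\tau=\|h\|_\tau$. Their voltages differ from the nominal response only at bus $j$. The difference is the signal (6) with $U(t)=u(t)^\top Q$.

**Step 1)** *Deterministic controllers.*

Run the controller on $H^\circ$ and apply Theorem 1 to the resulting $U$. The longest semi-axis of $\mathcal E$ is at least $e^{-T/(n\tau)}=e^{-s}$. Hence there is $h$ with

$$\|h\|_\tau\le\delta,\qquad\Phi h=0,\qquad\|g(h)\|\ge\delta e^{-s}.$$

By induction on time, the two plants given by $\pm h$ produce the nominal inputs and measurements for $t<T$. They therefore produce the same $\hat x$. By Lemma 1, their optima are at least $2\kappa\delta e^{-s}$ apart, which proves part 1.

**Step 2)** *Randomized controllers.*

Let $\tilde h$ be a standard random response with time constant $\tau/(1+1/s)$. Define the convolution

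$$h=\sigma\,\phi*\tilde h,\qquad \phi_k=(1-\rho^2)\rho^{2k},\qquad \sigma^2=\frac{\delta^2}{4n(1+s)}.$$

Since $\sum_k\phi_k=1$, we have $g(h)=\sigma g(\tilde h)$. Since $\sum_k\rho^{-2k}\phi_k^2=1-\rho^2$, independence and Bernoulli's inequality give

$$\mathbb E\|h\|_\tau^2=n\sigma^2\,\frac{1-\rho^{2+2/s}}{1-\rho^{2/s}}\le n\sigma^2(1+s)=\frac{\delta^2}4 .$$

Thus $H\in\mathcal B_\delta$ with probability at least $3/4$.

The record has the form (6) in $\tilde h$, with the causal regressor $\sigma\,\phi*U$. By Corollary 1, Lemma 2 applies with $\pi_0=\sigma^2e^{-2(s+1)}$. If accuracy $\epsilon$ is reached with probability at least $1/2$ on every plant in $\mathcal B_\delta$, then

$$\frac38\le\Big(\frac{e^{s+3/2}\,\epsilon}{\kappa\sigma\sqrt n}\Big)^n .$$

It follows that $\epsilon\ge\frac3{16}e^{-3/2}\kappa\delta e^{-s}/\sqrt{1+s}$. Since $\frac3{16}e^{-3/2}>\frac1{24}$, part 2 follows.

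**Step 3)** *Continuous time.*

Let $U(t)=u(t)^\top Q$ come from the nominal run on $[0,T]$, extended by zero. Divide $[0,T]$ into $m$ cells of length $\Delta$. Apply Theorem 1, with time constant $\tau/\Delta$, to the cell averages of $U$. This gives an undetected sequence $(h_k)$ of norm at most $\delta$ whose gain has norm at least $\delta e^{-s}$.

Define $h^\Delta(t)=h_k/\Delta$ on $[k\Delta,(k+1)\Delta)$. This kernel has the same gain, and its continuous-time norm is at most $e^{\Delta/\tau}\delta$. Moreover, $U*h^\Delta$ vanishes at all cell endpoints in $[0,T]$.

Let $m\to\infty$ and take a weakly convergent subsequence in the weighted $L^2$ space. Its limit $h$ has norm at most $\delta$. Integration is a bounded map of finite rank, so $\|\int_0^\infty h\|\ge\delta e^{-s}$. The functions $U*h^\Delta$ converge pointwise to $U*h$. They are equicontinuous because translation is continuous in $L^2$. Hence $U*h=0$ on $[0,T]$.

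The nominal trajectory therefore solves the closed-loop equations on $[0,T]$ for both plants given by $\pm h$. By uniqueness, the argument of Step 1 applies. ∎

### D. Proof of Theorem 3

All constants below are independent of $\epsilon$ and of $H\in\mathcal B_\delta$, and $\epsilon$ is sufficiently small. Put $\nu=\epsilon/L^2$ and $\varrho=\rho^{1-\eta}$. Then $\nu\le\rho^{3\ell}$ and $\rho^\ell\le L^{-2}$.

**Step 1)** *Accuracy of the coarse model.*

At the times used to compute $\hat A_k\mathbf e_i$, the initial step and the earlier pulses are at least $3\ell-1$ samples old. By (2), $\|\hat A_k-A_k\|=O(\rho^{3\ell})$ for $k<\ell$. Hence $\|[\hat b,\hat A]-\Gamma\|=O(\rho^\ell)$, and

$$\sum_{k\ge0}\|A_k-\hat A_k\|\varrho^{-k}=O\Big(\ell\rho^{2\ell}+\frac{\rho^{\eta\ell}}{1-\rho^\eta}\Big)=O\big(L^{1/3}e^{-L^{1/3}}\big).$$

By Lemma 1, $\hat x=x^*+O(\rho^\ell)$ and the binding constraints are identified correctly. In particular, $\hat d=d$, $\hat x\in x^*+\mathcal F$ and $\|R\|=O(1)$. The matrices $D_k:=(A_k-\hat A_k)_SR$ satisfy

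$$\sum_kD_k=A_SR-I,\qquad\sum_k\|D_k\|\varrho^{-k-1}\le\tfrac12 .\tag{11}$$

**Step 2)** *Convergence of one test.*

Let $p_i=\hat x+z_i/L$, and define $\chi^*$ by $A_SR\chi^*=w-b_S-A_Sp_i$. Since $\hat b_S+\hat A_Sp_i=w$, we have $\chi^*=O(\rho^\ell)$. The point $q_i^*:=p_i+R\chi^*$ lies in the $d$-dimensional affine space

$$\mathcal A:=\{x\in x^*+\mathcal F:\ b_S+A_Sx=w\}.$$

Extend $\chi$ by zero to negative local times. All inputs before the test are bounded. Thus, while the projection is inactive, (2) shows that the measured voltages satisfy

$$v_S(t)=b_S+A_Sp_i+\sum_{k\ge0}(A_k)_SR\,\chi(t-k)+\omega(t),\qquad\|\omega(t)\|\le C_1\rho^t+\nu .$$

Substituting into (8) and using (11) gives, for $\ell\le t<K$,

$$\chi(t+1)-\chi^*=-\sum_{k\ge0}D_k\big(\chi(t-k)-\chi^*\big)-\omega(t).$$

Choose a constant $C_2\ge2C_1/\rho$ with $\|\chi^*\|\le C_2\rho^\ell$. We claim that

$$\|\chi(t)-\chi^*\|\le C_2\rho^\ell\varrho^{t-\ell}+2\nu\qquad(t\le K).\tag{12}$$

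This is clear for $t\le\ell$. In the induction step, (11) bounds the convolution by half the right side of (12) at time $t+1$. The choice of $C_2$ bounds $\omega(t)$ by the other half.

At each step, (12) also places the command in $x^*+\mathcal F$ and within $O(1/L)$ of $x^*$. The binding capacity constraints are affine and the others are uniformly slack. The projection is therefore inactive, as the induction requires. Finally, $\varrho^{K-\ell}\le\epsilon$ gives $q_i-q_i^*=O(\epsilon/L^2)$.

**Step 3)** *Accuracy of the final set point.*

Let $V$ and $V^*$ have columns $L(q_i-q_0)$ and $L(q_i^*-q_0^*)$, respectively, for $1\le i\le d$. Then

$$V^*=[z_1,\dots,z_d]+O(1/L),\qquad V-V^*=O(\epsilon/L).$$

Hence $\mathcal A=q_0^*+\operatorname{range}V^*$, and $x^*=q_0^*+V^*y^*$ with $y^*=O(1)$. The KKT conditions give $V^{*\top}\nabla c(x^*)=0$.

The function $y\mapsto c(q_0+Vy)$ is uniformly strongly convex and has gradient $O(\epsilon/L)$ at $y^*$. The final set point is therefore within $O(\epsilon/L)\le\epsilon$ of $x^*$. For $d=0$ this follows directly from Step 2. Projection onto $\mathcal X$ does not increase the error.

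The elapsed time is $3\ell(N+1)+(d+1)(K+1)=(d+1)\tau L+O(L^{2/3})$. ∎

### E. Proof of Theorem 4

**Step 1)** *Lower bounds.*

Fix a bus $j$ and a matrix $Q\in\mathbb R^{(N+1)\times n}$ with orthonormal columns. Split $H_k(t)-H^\circ_k$ orthogonally into $\sigma\mathbf e_j(Qh_k(t))^\top$ and a remainder. The two processes are independent, so we may reveal the whole remainder as part of the seed. The measurements then reduce to

$$y(t)=\sum_{k\le t}u(t-k)^\top Q\,h_k(t-k).$$

Fix a horizon $T$. For $t\le T$, write $h(t)=\sum_{m=0}^T\alpha_{t,m}h^{(m)}$ with independent standard random responses $h^{(m)}$. The weights are $\alpha_{t,0}=(1-\gamma)^{t/2}$ and $\alpha_{t,m}=\sqrt\gamma\,(1-\gamma)^{(t-m)/2}$ for $1\le m\le t$, and they vanish for $m>t$.

Stack the $h^{(m)}$ into one standard random response. Then $y$ has the form (6) with $p=1$ and

$$U(t)=\big[\alpha_{t,0}\,u(t)^\top Q,\ \dots,\ \alpha_{t,T}\,u(t)^\top Q\big].$$

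Let $\Sigma_t$ be the conditional covariance of the stacked gain after $t$ samples. One sample raises the rank by at most one. Theorem 1 and Corollary 1 therefore give

$$\Sigma_{t+1}\preceq\Sigma_t,\qquad\det\Sigma_{t+1}\ge\rho^2\det\Sigma_t .$$

Let $P_t$ and $P_t^+$ be the conditional covariances of $g(h(t))$ before and after $y(t)$ is observed. This vector is a full-rank linear image of the stacked gain. In coordinates where $\Sigma_t=I$ and $P_t=I$, the matrix $P_t^+$ is an orthogonal compression of $\Sigma_{t+1}\preceq I$. By eigenvalue interlacing, its determinant is at least that of $\Sigma_{t+1}$. Returning to the original coordinates, $\det P_t^+\ge\rho^2\det P_t$.

The next innovation is independent of the past, so $P_{t+1}=(1-\gamma)P_t^++\gamma I$. Put $\pi_t=(\det P_t)^{1/n}$. Minkowski's determinant inequality yields

$$\pi_{t+1}\ge(1-\gamma)e^{-2/(n\tau)}\pi_t+\gamma .$$

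The sequence starts at $1$, so by induction

$$\pi_t\ge\frac{\gamma}{1-(1-\gamma)e^{-2/(n\tau)}}\ge\frac\gamma{\gamma+2/(n\tau)}=\psi(\gamma n\tau).\tag{13}$$

For part 1, take $Q=[0;I_N]$ and use $\operatorname{tr}P_t\ge N\pi_t$.

For part 3, take $j$ and $Q$ from Appendix B. Markov's inequality gives $\|\Gamma(t)-\Gamma^\circ\|\le\delta_0$ with probability at least $3/4$. Apply Lemma 2 with (13) and $\epsilon=\kappa\sigma\sqrt{n\psi(\gamma n\tau)}/7$. The probability that this event occurs with error at most $\epsilon$ is at most $(\sqrt e/7)^n<1/4$. Part 3 follows.

**Step 2)** *Construction of the estimator for part 2.*

If $\gamma N\tau\ge1/5$, the prior mean has error $\sigma^2N\le11\sigma^2N\psi(\gamma N\tau)$. Assume therefore that $\gamma N\tau<1/5$.

Subtract the nominal response from the chosen voltage and divide by $\sigma$. Call the result $y$, and write its coefficients as $[b_k(t);a_k(t)]$. It suffices to track $\sum_ka_k(t)$ with average squared error $O(N^2\gamma\tau)$. From here on all constants are absolute. Put

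$$\ell=\lceil\tau\rceil,\qquad\gamma'=\gamma\ell\le2\gamma\tau<0.4,\qquad\beta=(1-\gamma)^{\ell/2}.$$

Then $1-\beta^2\le\gamma'$ and $\beta\ge2/e$.

Divide time into blocks of length $\ell$, with block $m\ge0$ ending at $t_m=(m+1)\ell-1$. On block $m$, apply an independent uniform vector $x_m\in\{\pm1\}^N$. Define

$$G_i(m)=\sum_{l=0}^{\ell-1}a_{i\ell+l}(t_m-l),\qquad F_i=G_i-G_{i-1},\qquad G_{-1}=0 .$$

With $y(t_{-1}):=0$, we have $\sum_iG_i=-\sum_iiF_i$ and

$$y(t_m)-y(t_{m-1})=\nu_m+\sum_{i=0}^mF_i(m-i)^\top x_{m-i}.$$

Here $\nu_m$ is the increment of the offset response $\sum_{k\le t}b_k(t-k)$. It is independent of the inputs and of the $F_i$, and $\mathbb E\nu_m^2\le2\gamma'+e^{-2m}$.

Each coordinate of $G_i$ has variance at most $e^{-2i}$, and the $G_i$ are independent. Also, $F_i(m+1)=\beta F_i(m)+W_i(m+1)$. The innovations $W_i(m+1)$ are independent of the inputs, the offset and all $F_{i'}(m')$ with $m'\le m$. Thus

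$$\mathbb E\|F_i\|^2\le9Ne^{-2i},\qquad w_i:=\mathbb E\|W_i\|^2\le9N\gamma'e^{-2i}.$$

Set $\mu_i=e^{-i}/8$, $\hat F_i(0)=0$, and $x_m=0$ for $m<0$. Use the recursion

$$\omega_m=y(t_m)-y(t_{m-1})-\sum_{i=0}^m\hat F_i(m-i)^\top x_{m-i},$$

$$\hat F_i(m+1)=\beta\Big(\hat F_i(m)+\frac{\mu_i}N\,x_{m-i}\,\omega_m\Big).$$

During block $m$, the estimate is the finite sum $-\sum_ii\hat F_i(m)$. It uses only earlier blocks.

**Step 3)** *Error of the estimator.*

Let $\tilde F_i=F_i-\hat F_i$, $p_i(m)=\mathbb E\|\tilde F_i(m)\|^2$ and $S(m)=\mathbb E\omega_m^2$. Given the plant, $\tilde F_i(m-i)$ depends only on inputs before $x_{m-i}$. The terms of

$$\omega_m=\nu_m+\sum_{i\le m}\tilde F_i(m-i)^\top x_{m-i}$$

are therefore orthogonal. Consequently,

$$S(m)=\mathbb E\nu_m^2+\sum_{i\le m}p_i(m-i),\qquad\mathbb E\big[\omega_m\tilde F_i(m-i)^\top x_{m-i}\big]=p_i(m-i).\tag{14}$$

For $m\ge i$, put $X_i(m)=\mathbb E[\omega_m\tilde F_i(m)^\top x_{m-i}]$. Squaring the recursion for $\tilde F_i$ and using $\beta\le1$ gives

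$$X_i(m)\le\frac N{2\mu_i}\big(p_i(m)-p_i(m+1)+w_i\big)+\frac{\mu_i}2S(m).\tag{15}$$

Iterating the same recursion $i$ times gives

$$\tilde F_i(m)=\beta^i\tilde F_i(m-i)-\frac{\mu_i}N\sum_{l=1}^i\beta^lx_{m-l-i}\,\omega_{m-l}+\bar W,$$

where $\bar W$ is independent of the inputs and $\mathbb E\|\bar W\|^2\le iw_i$. Inner products of inputs are at most $N$ in absolute value. Hence (14) and Young's inequality give

$$X_i(m)\ge\beta^ip_i(m-i)-\frac{\mu_i}2\sum_{l=1}^i\big(S(m)+S(m-l)\big)-\frac{i\mu_i}2S(m)-\frac{w_i}{2\mu_i}.\tag{16}$$

Fix a number of blocks $J$. Put $\bar S=\sum_{m<J}S(m)$ and $\bar p_i=\sum_{m<J-i}p_i(m)$. Summing (15) and (16) over $i\le m<J$ gives

$$\beta^i\bar p_i\le\frac{3i+1}2\,\mu_i\bar S+\frac N{\mu_i}\big(Jw_i+p_i(i)\big).$$

Since $\hat F_i(i)=0$, we have $p_i(i)\le9Ne^{-2i}$. Together with $\beta\ge2/e$, this yields

$$\bar p_i\le2^{-i}\Big(\frac{3i+1}{16}\,\bar S+72N^2(J\gamma'+1)\Big).\tag{17}$$

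Now $\sum_i2^{-i}(3i+1)=8$. Inserting (17) into (14) gives $\bar S\le\frac12\bar S+O(N^2(J\gamma'+1))$, so $\bar S=O(N^2(J\gamma'+1))$. Applying (17) with $J+i$ blocks then shows

$$\sum_{m<J}p_i(m)=O\Big((i+1)2^{-i}N^2\big((J+i)\gamma'+1\big)\Big).$$

By Cauchy–Schwarz, $\|\sum_ii\tilde F_i\|^2=O\big(\sum_i(3/2)^i\|\tilde F_i\|^2\big)$. The estimate therefore tracks $\sum_iG_i(m)$ with long-run average squared error $O(N^2\gamma')$.

Finally, for $t$ in block $m$, the sums $\sum_ka_k(t)$ and $\sum_iG_i(m)$ contain the same independent coefficients at times less than $\ell$ apart. Their mean-square difference is at most $2N\gamma'$. The total error is $O(N^2\gamma\tau)$, which proves part 2. ∎
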